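# Conditioning lower bounds for Stiefel charts and a locally optimal equivariant retraction with closed-form inverse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interpolation on the Stiefel manifold $\mathrm{St}(n,p)$ passes data through a chart and back through its inverse. The stability of this round trip is governed by the product $\kappa$ of the two condition numbers. Jensen and Zimmermann recently estimated the condition numbers of the polar-light and Cayley retractions. We ask how small $\kappa$ can be on a geodesic ball of radius $r$ for any choice of coordinates. Throughout, the metric is Euclidean and $2\le p\le n-2$.

For $r<\pi$, every chart that is equivariant under the orthogonal symmetries satisfies $\kappa\ge\kappa_\star(r):=\sqrt{1+2\tan^2(r/2)}$. For $r\le\frac14$, every chart, equivariant or not, satisfies $\kappa\ge\kappa_\star(r)-Cr^4\log(1/r)$. We construct an equivariant retraction with closed-form inverse for which $\kappa=\kappa_\star(r)$ whenever $r\le r_0$. The constants $C$ and $r_0>0$ do not depend on $n$ or $p$, and we do not compute them. Thus the least condition number of any chart is $1+r^2/4+O(r^4\log(1/r))$ as $r\to0$. On small balls, the new chart is strictly better conditioned than the polar-light chart, the Cayley chart and, by a margin of order $r^4$, Riemannian normal coordinates.

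## 1. Introduction

A standard way to interpolate matrices with orthonormal columns is to map them to a vector space by a chart, interpolate there, and map back. For Riemannian normal coordinates, the propagation of errors is controlled by curvature [4, 16]. Since the Stiefel logarithm is computed iteratively, retractions with closed-form inverses are an attractive substitute. Jensen and Zimmermann [6] study two of them, the polar-light retraction [5] and the Cayley retraction [14]. They bound the forward condition numbers by $3$ and $2$, and show that the inverses can be ill-conditioned away from the base point. Tian, Hu, Yao and Li [13] bound the condition number of the Jacobian of the Cayley chart under the normal homogeneous metric. These results concern particular charts and leave open how much a different chart could gain.

For the sphere $S^2$, this is a question of cartography. Milnor [10] proved that the least distortion of a map of a spherical disk of radius $r$ is $r/\sin r$, and that normal coordinates attain it. Petrunin [12] recently showed that disks are the worst convex regions of a given area. Kloeckner [8] gives lower bounds for maps from a more curved into a less curved manifold. The Stiefel manifold has sectional curvatures of both signs [17], and we are not aware of a sharp result for it.

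*Original contribution.* Let $2\le p\le n-2$ and use the Euclidean metric. We prove that every equivariant chart of a geodesic ball of radius $r<\pi$ has condition number at least

$$\kappa_\star(r)=\sqrt{1+2\tan^2(r/2)}=1+\tfrac14r^2+\tfrac1{96}r^4+O(r^6).$$

For $r\le\frac14$, giving up equivariance gains at most $Cr^4\log(1/r)$, uniformly in $n$ and $p$. The coefficient $\frac14$ is larger than the spherical coefficient $\frac16$, because the extreme curvatures $1$ and $-\frac12$ both contribute.

Secondly, we construct a retraction with closed-form inverse that attains $\kappa_\star(r)$ exactly for all $r$ below an absolute constant. In contrast to Milnor's theorem, normal coordinates do not attain the optimum. The new retraction is of third order. High-order retractions and order-raising corrections are known [2, 11]. The essential feature here is a fourth-order term in which the retraction differs from the exponential map.

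*Organization:* Section 2 fixes the notation. The lower bounds are proved in Section 3. Section 4 constructs the retraction and determines its condition number. Section 5 compares it with the existing charts and gives an error bound for interpolation. Section 6 summarizes the results and their limits.

## 2. Background

We assume $2\le p\le n-2$ throughout. We write $\|\cdot\|$ for the Frobenius norm and the operator norms it induces, and $\|\cdot\|_2$ for the spectral norm. The symbol $[Y_1;Y_2]$ denotes a matrix with upper $p\times p$ block $Y_1$ and lower block $Y_2$. Further, $\operatorname{sym}Y=\frac12(Y+Y^T)$, $\operatorname{skew}Y=\frac12(Y-Y^T)$ and $\operatorname{Cay}(a)=(I-a)^{-1}(I+a)$. The letter $C$ and all $O$-symbols denote bounds that are independent of $n$ and $p$.

### 2.1. The Stiefel manifold

Endow $\mathrm{St}(n,p)=\{U\in\mathbb R^{n\times p}:U^TU=I\}$ with the Euclidean metric. By homogeneity it suffices to work at $E=[I;0]$, with tangent space

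$$T=\{[A;B]:A^T=-A\}.$$

Geodesics satisfy $\ddot U=-U\dot U^T\dot U$ [1], and the exponential map at $E$ is

$$\operatorname{Exp}([A;B])=\exp_m\begin{pmatrix}2A&-B^T\\B&0\end{pmatrix}E\,\exp_m(-A).\tag{2.1}$$

The injectivity radius is $\pi$ [18]. So for $r\le\pi$, Exp is a diffeomorphism from $D_r=\{\xi\in T:\|\xi\|<r\}$ onto the open geodesic ball $\mathcal G_r$. Its inverse is denoted by Log.

The second fundamental form at $E$ is $-E\operatorname{sym}(\xi^T\eta)$. By the Gauss equation, the unnormalized sectional curvature is

$$R(\xi,\eta)=\|\eta\xi^T\|^2-\|\operatorname{sym}(\xi^T\eta)\|^2.\tag{2.2}$$

The sectional curvatures lie in $[-\frac12,1]$; see [17] or (4.5) below. Jacobi field comparison [9] therefore gives, for $0<s=\|\xi\|<\pi$,

$$\frac{\sin s}{s}\|\eta\|\le\|d\operatorname{Exp}_\xi\eta\|\le\frac{\sinh(s/\sqrt2)}{s/\sqrt2}\|\eta\|.\tag{2.3}$$

For unit vectors $u\in\mathbb R^{n-p}$ and $v\in\mathbb R^p$, put $\xi(u,v)=[0;uv^T]$ and

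$$U(s,u,v)=\operatorname{Exp}(s\,\xi(u,v))=[\,I+(\cos s-1)vv^T;\ \sin s\;uv^T\,].\tag{2.4}$$

Rotating $u$ or $v$ at unit speed moves $\xi(u,v)$ at unit speed. The point $U(s,u,v)$ then moves at speed

$$\sin s\ \ \text{(rotating $u$)},\qquad h(s):=\sqrt{\sin^2s+2(1-\cos s)^2}\ \ \text{(rotating $v$)}.\tag{2.5}$$

Note that $h(s)/\sin s=\kappa_\star(s)$. We abbreviate $\xi_{kj}=\xi(e_k,e_j)$, $J=e_1e_2^T-e_2e_1^T$ and $\zeta=[J;0]$.

### 2.2. The Cayley and polar-light retractions

Let $\mathcal D$ be the set of all $U=[U_1;U_2]\in\mathrm{St}(n,p)$ with $I+U_1$ invertible. The formulas

$$a=(I+U_1)^{-T}-(I+U_1)^{-1},\qquad b=U_2(I+U_1)^{-1}\tag{2.6}$$

define a diffeomorphism $U\mapsto[a;b]$ from $\mathcal D$ onto $T$, with inverse

$$U=-E+2[I;b]\,W,\qquad W=(I-a+b^Tb)^{-1};\tag{2.7}$$

see [6, 15]. The Cayley chart is $\psi^{\rm Cay}(U)=2[a;b]$. The polar-light chart [5] is

$$\psi^{\rm PL}(U)=\big[\log_m\big(U_1(U_1^TU_1)^{-1/2}\big);\ U_2(U_1^TU_1)^{-1/2}\big].$$

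A point $U$ lies outside $\mathcal D$ exactly when $Ux=-Ex$ for some unit vector $x$. Every curve from $E$ to such a point has length at least $\pi$. Hence $\mathcal D=\{U:\|U-E\|_2<2\}\supset\mathcal G_\pi$.

### 2.3. Conditioning of a chart

A *chart* of an open set $\Omega\subset\mathrm{St}(n,p)$ is a $C^1$ diffeomorphism $\psi$ from $\Omega$ onto an open subset of $T$. With $\varphi=\psi^{-1}$, its *condition number* is

$$\kappa(\psi,\Omega)=\sup_\Omega\|d\psi\|\cdot\sup_{\psi(\Omega)}\|d\varphi\|.$$

Consider an interpolant $\varphi\big(\sum_i\ell_i(t)\psi(U^{(i)})\big)$ whose coordinates stay in $\psi(\Omega)$. By the chain rule, data errors of size $\delta$ move it by at most $\kappa\,\delta\sum_i|\ell_i(t)|$ to first order. Rescaling $\psi$ changes each of the two suprema, but changes neither $\kappa$ nor the interpolant.

The group $\mathcal K=O(p)\times O(n-p)$ acts isometrically on $\mathrm{St}(n,p)$ and on $T$ by $Y\mapsto\operatorname{diag}(S,Q)YS^T$, and it fixes $E$. A chart is *equivariant* if it commutes with this action. This means that it does not depend on a choice of orthonormal bases. The charts Log, $\psi^{\rm Cay}$ and $\psi^{\rm PL}$ are equivariant.

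Let $\Gamma\subset\mathcal K$ consist of the sign matrices $S=\operatorname{diag}(\epsilon_j)$, $Q=\operatorname{diag}(\epsilon'_k)$ with $\epsilon_1=\epsilon_1'$. This group multiplies the coordinate $A_{ij}$ by the character $\epsilon_i\epsilon_j$, and $B_{kj}$ by $\epsilon'_k\epsilon_j$. Three facts follow by inspection.

- **(Γ1)** The vectors of $T$ fixed by $\Gamma$ are the multiples of $\xi_{11}$.
- **(Γ2)** No other coordinate direction has the character of $\xi_{21}$.
- **(Γ3)** The only other coordinate direction with the character of $\xi_{12}$ is $\zeta$.

## 3. Lower bounds for the condition number

### 3.1. Equivariant charts

An equivariant chart cannot distinguish a rotation of $u$ from a rotation of $v$, whereas the metric does.

**Theorem 3.1.** *For $0<r<\pi$, every equivariant chart $\psi$ of $\mathcal G_r$ satisfies*

$$\kappa(\psi,\mathcal G_r)\ge\max\{\kappa_\star(r),\ r/\sin r\}.$$

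*Proof.* The point $U(s,e_1,e_1)$ is fixed by $\Gamma$, and $\mathcal K$ is transitive on the pairs $(u,v)$. By (Γ1),

$$\psi(U(s,u,v))=f(s)\,\xi(u,v)$$

for a $C^1$ function $f$ with $f(0)=0$. Let $L=\sup\|d\varphi\|$, which we may assume finite, and let $0<s<r$. By (2.5), rotating $u$ gives $\sup\|d\psi\|\ge|f(s)|/\sin s$, and rotating $v$ gives $L|f(s)|\ge h(s)$. Varying $s$ gives $|f'|\ge1/L$. So $f'$ has constant sign, and $L|f(s)|\ge s$. Hence $\kappa\ge\max\{h(s),s\}/\sin s$. Now let $s\to r$. ∎

**Corollary 3.2.** *For $0<r<\pi$, the infimum of $\kappa(\psi,\mathcal G_r)$ over equivariant charts lies between $r/\sin r$ and $2.06\,r/\sin r$.*

*Proof.* For the upper bound take $\psi=\operatorname{Log}$ in (2.3), and use $\sinh(\pi/\sqrt2)/(\pi/\sqrt2)<2.06$. ∎

Since $h(\pi)=\sqrt8<\pi$, no equivariant chart attains $\kappa_\star(r)$ when $r$ is close to $\pi$. Some restriction on $r$ in Theorem 4.6 below is therefore necessary.

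### 3.2. Arbitrary charts

Without equivariance, a chart could lengthen the $v$-circles by bending them. The next lemma limits this bending. It is a local form of the principle that near-isometries are nearly affine, which goes back to Hyers and Ulam [3] and John [7]. We include a proof because we need a dimension-free constant.

**Lemma 3.3.** *Let $\Phi$ be a $C^1$ diffeomorphism from $D_r$ onto an open subset of $T$. Suppose that all singular values of $d\Phi$ lie in $[1-\varepsilon,1+\varepsilon]$, where $0<\varepsilon\le\frac18$. Put $\rho=(1-2\varepsilon)r$.*

1. *If $\|x\|,\|y\|\le\rho$, then the segment from $\Phi(x)$ to $\Phi(y)$ lies in $\Phi(D_r)$.*
2. *Let $0<\ell\le\rho$, and let $x_0,\dots,x_m$ satisfy $\|x_i\|\le\rho$ and $\|x_i-x_0\|\le3\ell$. If $\sum\lambda_i=0$ and $\sum\lambda_ix_i=0$, then*
$$\Big\|\sum\lambda_i\Phi(x_i)\Big\|\le72\,\varepsilon\ell\sum|\lambda_i|.$$

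*Proof.* Write $D(z,\ell)$ for the open ball with center $z$ and radius $\ell$. We first claim that

$$D(z,\ell)\subset D_r\quad\Longrightarrow\quad\Phi(D(z,\ell))\supset D(\Phi(z),(1-\varepsilon)\ell).\tag{3.1}$$

Follow a segment of length less than $(1-\varepsilon)\ell$ that starts at $\Phi(z)$. As long as it lies in the open set $\Phi(D(z,\ell))$, its preimage has speed at most $1/(1-\varepsilon)$. The preimage thus stays in a fixed compact subset of $D(z,\ell)$, so the segment cannot leave the open set. This proves (3.1).

Since $(1+\varepsilon)\rho<(1-\varepsilon)r$, the points $\Phi(x)$ with $\|x\|\le\rho$ lie in the convex set $D(\Phi(0),(1-\varepsilon)r)\subset\Phi(D_r)$. This proves the first assertion. Applying the mean-value inequality to $\Phi$ and $\Phi^{-1}$, we obtain

$$\big|\,\|\Phi(x)-\Phi(y)\|^2-\|x-y\|^2\big|\le3\varepsilon\|x-y\|^2\qquad(\|x\|,\|y\|\le\rho).$$

Put $z_0=(1-\ell/\rho)x_0$ and take $z\in D(z_0,\ell)\subset D_\rho$. The distances $\|x_i-z_0\|$, $\|z-z_0\|$ and $\|x_i-z\|$ are at most $4\ell$, $\ell$ and $5\ell$. Polarization gives

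$$\big|\langle\Phi(x_i)-\Phi(z_0),\Phi(z)-\Phi(z_0)\rangle-\langle x_i-z_0,z-z_0\rangle\big|\le63\,\varepsilon\ell^2.$$

Multiplying by $\lambda_i$ and summing yields

$$\Big|\Big\langle\sum\lambda_i\Phi(x_i),\ \Phi(z)-\Phi(z_0)\Big\rangle\Big|\le63\,\varepsilon\ell^2\sum|\lambda_i|.$$

By (3.1), the vectors $\Phi(z)-\Phi(z_0)$ fill a ball of radius $\frac78\ell$ around $0$. The second assertion follows. ∎

**Theorem 3.4.** *There is an absolute constant $C$ such that, for $0<r\le\frac14$, every chart $\psi$ of $\mathcal G_r$ satisfies*

$$\kappa(\psi,\mathcal G_r)\ge\kappa_\star(r)-Cr^4\log(1/r).$$

*Proof.* Write $\kappa=\kappa(\psi,\mathcal G_r)$. Since $\kappa_\star(r)\le1+r^2$, we may assume $\kappa\le1+r^2$. Rescale $\psi$ so that $\|d\varphi\|\le1$ and $\|d\psi\|\le\kappa$. By (2.3), Lemma 3.3 applies to $\Phi=\psi\circ\operatorname{Exp}$ with $\varepsilon=2r^2$ and $\rho=r-4r^3$.

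Let $u_\alpha=\cos\alpha\,e_1+\sin\alpha\,e_2\in\mathbb R^{n-p}$ and $v_\beta=\cos\beta\,e_1+\sin\beta\,e_2\in\mathbb R^p$. Consider the $T$-valued function

$$G(\alpha,\beta)=\psi(U(\rho,u_\alpha,v_\beta))=\Phi(\rho\,\xi(u_\alpha,v_\beta)).$$

Let $G_{kl}$ be its Fourier coefficient at $e^{i(k\alpha+l\beta)}$, and set $w_l=\sum_k\|G_{kl}\|^2$. We write $\mathbb E$ for the mean over $(\alpha,\beta)$.

*The frequencies $l=\pm1$.* Since $G(\alpha+\pi,\beta+\pi)=G(\alpha,\beta)$, the coefficient $G_{kl}$ vanishes unless $k+l$ is even. In particular $G_{0,\pm1}=0$. By Parseval's identity and (2.5),

$$w_1+w_{-1}\le\sum_{k,l}k^2\|G_{kl}\|^2=\mathbb E\|\partial_\alpha G\|^2\le\kappa^2\sin^2\rho.\tag{3.2}$$

*The frequencies $|l|\ge2$.* For $j\ge1$ put $\tau=\pi/2^{j+1}$, and define $\lambda_0,\dots,\lambda_3$ by

$$q(z)=\sum_{m=0}^3\lambda_mz^m=(1-z)(1-2z\cos\tau+z^2).$$

Then $\sum|\lambda_m|\le8$, and $q$ vanishes at $1$ and $e^{\pm i\tau}$. So Lemma 3.3 applies to the points $x_m=\rho\,\xi(u_\alpha,v_{\beta+m\tau})$ with $\ell=\rho\tau$, and it gives

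$$\Big\|\sum_m\lambda_mG(\alpha,\beta+m\tau)\Big\|\le Cr^32^{-j}.$$

If $2^j\le|l|<2^{j+1}$, then $|l|\tau\in[\pi/2,\pi)$ and $\tau\le\pi/4$. Hence

$$|q(e^{il\tau})|=4\,|\sin(l\tau/2)|\,|\cos l\tau-\cos\tau|\ge2.$$

Parseval's identity now gives

$$\sum_{2^j\le|l|<2^{j+1}}w_l\le Cr^64^{-j}.\tag{3.3}$$

*Chords of the $v$-circles.* Combining (3.2) and (3.3), we find

$$\begin{aligned}\mathbb E\|G(\alpha,\beta+r)-G(\alpha,\beta)\|^2&=4\sum_l\sin^2(lr/2)\,w_l\\&\le4\kappa^2\sin^2(r/2)\sin^2\rho+Cr^6\sum_{j\ge1}\min\{4^{-j},r^2\}.\end{aligned}$$

The last sum is $O(r^2\log(1/r))$. On the other hand, $\varphi$ is defined along each of these chords by Lemma 3.3, and $\|d\varphi\|\le1$. Therefore, by (2.4),

$$\begin{aligned}\|G(\alpha,\beta+r)-G(\alpha,\beta)\|^2&\ge\|U(\rho,u_\alpha,v_{\beta+r})-U(\rho,u_\alpha,v_\beta)\|^2\\&=4\sin^2(r/2)\big(\sin^2\rho+2(1-\cos\rho)^2\cos^2(r/2)\big).\end{aligned}$$

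Compare the two estimates and divide by $4\sin^2(r/2)\sin^2\rho$, which is of order $r^4$. This gives

$$\kappa^2\ge1+2\tan^2(\rho/2)\cos^2(r/2)-Cr^4\log(1/r).$$

Since $\tan^2(\rho/2)\cos^2(r/2)=\tan^2(r/2)+O(r^4)$, the theorem follows. ∎

The coefficient $\frac14$ equals one sixth of the length of the curvature range $[-\frac12,1]$. This is not a general law. On the product of the unit sphere and the hyperbolic plane, normal coordinates with a rescaled second factor give $1+r^2/6+O(r^4)$, although the curvature range has length $2$. The proof above uses that both extreme curvatures occur at the same vectors $\xi(u,v)$.

## 4. A retraction that attains the bound

### 4.1. The twisted Cayley retraction

For an odd analytic function $g$, let $g^\diamond(b)$ be the matrix obtained by applying $g$ to the singular values of $b$. It equals $b$ times an analytic function of $b^Tb$.

**Definition 4.1.** For $U\in\mathcal D$, take $a,b$ from (2.6) and compute

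$$\begin{aligned}a_1&=(I+2b^Tb)^{-1}\,a\,(I+2b^Tb)^{-1},\\b_1&=b\,(I+a_1+\tfrac13a_1^2),\\a_2&=(I+\tfrac43b_1^Tb_1)\,a_1\,(I+\tfrac43b_1^Tb_1),\\\psi_\star(U)&=[\,\log_m\operatorname{Cay}(a_2);\ 2\arctan^\diamond(b_1)\,].\end{aligned}\tag{4.1}$$

Each of the first three steps changes one block and keeps the other, so it can be undone explicitly. The matrix $I+a_1+\frac13a_1^2$ is invertible, because its eigenvalues have the form $1-\lambda^2/3+i\lambda$ with $\lambda$ real. Thus $\psi_\star$ is an equivariant diffeomorphism from $\mathcal D$ onto $\{[A;B]\in T:\|A\|_2<\pi,\ \|B\|_2<\pi\}$. Its inverse $\varphi_\star$ is given by

$$\begin{aligned}a_2&=\operatorname{Cay}^{-1}(\exp_mA),\qquad b_1=\tan^\diamond(B/2),\\a_1&=(I+\tfrac43b_1^Tb_1)^{-1}a_2(I+\tfrac43b_1^Tb_1)^{-1},\\b&=b_1(I+a_1+\tfrac13a_1^2)^{-1},\\a&=(I+2b^Tb)\,a_1\,(I+2b^Tb),\end{aligned}\tag{4.2}$$

followed by (2.7).

At a general base point $\hat U$, with $\hat Q=(\hat U\ \ \hat U_\perp)\in O(n)$, we use $\xi\mapsto\hat Q\varphi_\star(\hat Q^T\xi)$. By equivariance this does not depend on $\hat U_\perp$. We call it the *twisted Cayley retraction*. Both directions use only matrix products together with inverses and standard functions of $p\times p$ matrices, and they cost $O(np^2)$ operations.

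**Lemma 4.2.** *The Taylor series of $\varphi_\star$ and $\operatorname{Exp}$ at $0$ agree up to and including degree three.*

*Proof.* Let $P[Y_1;Y_2]=[\operatorname{skew}Y_1;Y_2]$, and write $\equiv$ for equality up to terms of degree at least four. The geodesic equation and its derivative show that $P(\operatorname{Exp}\xi)\equiv\xi-\frac16P(\xi\xi^T\xi)$. Inverting this relation and writing $P(U)=2[x;y]$, we get

$$\tfrac12\operatorname{Log}U\equiv\big[\,x-\tfrac23x^3+\tfrac13\{x,y^Ty\};\ \ y+\tfrac23y(y^Ty-x^2)\,\big],$$

where $\{x,z\}=xz+zx$. By (2.7),

$$x=\operatorname{skew}W\equiv a+a^3-\{a,b^Tb\},\qquad y=bW\equiv b(I+a+a^2-b^Tb).$$

Substitution gives

$$\tfrac12\operatorname{Log}U\equiv\big[\,a+\tfrac13a^3-\tfrac23\{a,b^Tb\};\ \ b(I+a+\tfrac13a^2-\tfrac13b^Tb)\,\big].$$

In (4.1) we have $a_2\equiv a-\frac23\{a,b^Tb\}$ and $b_1\equiv b(I+a+\frac13a^2)$. Moreover, $\frac12\log_m\operatorname{Cay}(a_2)\equiv a_2+\frac13a_2^3$ and $\arctan^\diamond(b_1)\equiv b_1-\frac13b_1b_1^Tb_1$. So $\frac12\psi_\star(U)$ has the same expansion. ∎

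At $U(s,u,v)$ we have $a=0$ and $b=\tan(s/2)uv^T$. Hence

$$\varphi_\star(s\,\xi(u,v))=U(s,u,v)=\operatorname{Exp}(s\,\xi(u,v))\qquad(0\le s<\pi).\tag{4.3}$$

The factor $2$ in the first line of (4.1) is chosen to produce the following property, which Exp lacks.

**Lemma 4.3.** *For $0<s<\pi$, the vectors $\xi_{21}$ and $\xi_{12}$ are right singular vectors of $d\varphi_\star$ at $s\xi_{11}$. Their singular values are $\sin(s)/s$ and $h(s)/s$, respectively.*

*Proof.* By (4.3) and (2.5), the images of the two vectors have the stated norms. The form $\langle d\varphi_\star\,\cdot,d\varphi_\star\,\cdot\rangle$ at $s\xi_{11}$ is $\Gamma$-invariant, so it makes directions with different characters orthogonal. By (Γ2) and (Γ3), it remains to show that $d\varphi_\star\zeta\perp d\varphi_\star\xi_{12}$.

Put $t=\tan(s/2)$. At $s\xi_{11}$ we have $a=a_1=a_2=0$ and $b=b_1=te_1e_1^T$, and $W=\operatorname{diag}((1+t^2)^{-1},1,\dots,1)$. Differentiate (4.2) in the direction $\zeta$. Then $b_1$ is constant, and $\dot a_1=\lambda J$ for some $\lambda>0$. It follows that

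$$\dot b=-\lambda t\,e_1e_2^T,\qquad\dot a=\lambda(1+2t^2)J,$$

$$\dot W=W(\dot a-\dot b^Tb-b^T\dot b)W=\frac{\lambda}{1+t^2}\big((1+3t^2)e_1e_2^T-(1+t^2)e_2e_1^T\big).$$

So $d\varphi_\star\zeta=2[\dot W;\ \dot bW+b\dot W]$ has nonzero entries only at the positions $(1,2)$, $(2,1)$ and $(p+1,2)$. These entries are

$$\frac{2\lambda}{1+t^2}\,\big(1+3t^2,\ -1-t^2,\ 2t^3\big).$$

By (2.4) and (4.3), $d\varphi_\star\xi_{12}$ is supported on the same positions, with entries

$$\frac1s\,(\cos s-1,\ \cos s-1,\ \sin s)=\frac{\sin s}{s}\,(-t,-t,1).\tag{4.4}$$

The inner product is a multiple of $-t(1+3t^2)+t(1+t^2)+2t^3=0$. ∎

### 4.2. Curvature and remainder estimates

We will show that on small balls the singular values in Lemma 4.3 are the extreme ones. This requires a stable form of the curvature bounds of [17].

We have $\|\operatorname{sym}Y\|^2=\frac12\|Y\|^2+\frac12\operatorname{tr}(Y^2)$, and $\operatorname{tr}((\xi^T\eta)^2)=\operatorname{tr}((\eta\xi^T)^2)\le\|\eta\xi^T\|^2$. So (2.2) implies

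$$-\tfrac12\|\xi\|_2^2\|\eta\|^2\le\tfrac12\|\eta\xi^T\|^2-\tfrac12\|\xi^T\eta\|^2\le R(\xi,\eta)\le\|\xi\|_2^2\|\eta\|^2.\tag{4.5}$$

Let $\Sigma=\{(\omega,\eta)\in T\times T:\|\omega\|=\|\eta\|=1\}$. Define

$$g_+(\omega,\eta)=\|\eta\|^2-R(\omega,\eta),\qquad g_-(\omega,\eta)=\tfrac12\|\eta\|^2+R(\omega,\eta),$$

$$Z_+=\{(\xi(u,v),\xi(u',v)):u'\perp u\},\qquad Z_-=\{(\xi(u,v),\xi(u,v')):v'\perp v\}.$$

The functions $g_\pm$ are nonnegative on $\Sigma$ and vanish on $Z_\pm$. The sets $Z_+$ and $Z_-$ are the $\mathcal K$-orbits of $(\xi_{11},\xi_{21})$ and $(\xi_{11},\xi_{12})$.

**Lemma 4.4.** *For all $z\in\Sigma$ we have $\operatorname{dist}(z,Z_\pm)^2\le C\,g_\pm(z)$.*

*Proof.* Let $z=(\omega,\eta)$ and $g_\pm(z)=\delta^2$. Since the diameter of $\Sigma$ is $2\sqrt2$, we may assume that $\delta$ is small. Write $\approx$ for equality up to an error of norm $O(\delta)$. We use two observations.

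First, suppose $\|Y\|=\|Y'\|=1$ and $\|Y^TY'\|^2\ge1-2\delta^2$. Then $Y\approx xy^T$ and $Y'\approx xy'^T$ for unit vectors $x,y,y'$. To see this, let $(\sigma,x,y)$ be a leading singular triple of $Y$. Then $\sigma^2\ge1-2\delta^2$, so $Y\approx xy^T$ and $YY^T\preceq xx^T+2\delta^2I$. It follows that $\|x^TY'\|^2\ge1-4\delta^2$, and hence $Y'\approx xx^TY'$.

Second, suppose a vector of $T$ is $\approx xy^T$, where $x=[x_1;x_2]$ and $y$ are unit vectors. Its upper block is skew-symmetric, so $\operatorname{sym}(x_1y^T)\approx0$. Since $\|\operatorname{sym}(x_1y^T)\|^2\ge\frac12\|x_1\|^2$, we get $x\approx[0;u]$ for a unit vector $u$.

For $g_-$, (4.5) gives $\|\omega^T\eta\|^2\ge1-2\delta^2$ and $\|\eta\omega^T\|^2\le2\delta^2$. By the two observations, $\omega\approx\xi(u,v)$ and $\eta\approx\xi(u,v')$. Moreover, $|v^Tv'|\approx\|\eta\omega^T\|\approx0$.

For $g_+$, (2.2) gives $\|\omega\eta^T\|^2\ge1-\delta^2$ and $\|\operatorname{sym}(\omega^T\eta)\|\le\delta$. Apply the first observation to $\omega^T$ and $\eta^T$, and the second to $\omega$ and $\eta$. This gives $\omega\approx\xi(u,v)$ and $\eta\approx\xi(u',v)$. Moreover, $|u^Tu'|\approx\|\operatorname{sym}(\omega^T\eta)\|\approx0$.

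In both cases, one Gram–Schmidt step produces a point of $Z_\pm$ within $O(\delta)$ of $z$. ∎

Let $X=\psi_\star\circ\operatorname{Exp}$. By Lemma 4.2, $X(\xi)-\xi$ has no terms of degree less than four.

**Lemma 4.5.** *There is an absolute constant $r_1>0$ such that, for $0<s\le r_1$ and $Y\in\{\operatorname{Exp},\varphi_\star,X\}$,*

$$\|dY_{s\omega}\eta\|^2=\|\eta\|^2-\tfrac c3s^2R(\omega,\eta)+s^3e_s(\omega,\eta).$$

*Here $c=1$ for $\operatorname{Exp}$ and $\varphi_\star$, and $c=0$ for $X$. The remainder satisfies $|e_s|\le C\|\eta\|^2$ whenever $\|\omega\|_2\le1$. Its first and second derivatives are bounded by $C$ on $\{\|\omega\|\le1,\ \|\eta\|\le1\}$.*

*Proof.* The terms of order at most two in $s$ come from the standard expansion of a metric in normal coordinates [9] and from Lemma 4.2.

For the remainder, consider series $\sum_wc_ww$ over the products $w$ of the letters $A$, $B$, $B^T$, where the coefficients are independent of $n,p$ and satisfy $|c_w|\le C^{1+\deg w}$. By the method of majorants, this class is closed under sums, products and transposition. It is also closed under substitution of a series without constant term into a convergent power series. By (2.1), (2.6), (2.7), (4.1) and (4.2), both blocks of $Y([A;B])$ belong to the class.

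Consequently, the coefficient of $s^k$ in $\|dY_{s\omega}\eta\|^2$ is a linear combination of traces, with total weight at most $C^{k+1}$. Each trace is that of a product of $k$ blocks of $\omega$ and two blocks of $\eta$, possibly transposed. As a multilinear function of its $k+2$ factors, it is bounded by the spectral norms of the former times the Frobenius norms of the latter. Differentiating at most twice produces at most $(k+2)^2$ traces of the same kind. For small $s$, summation over $k\ge3$ proves the bounds. ∎

### 4.3. The exact condition number

These preparations give the matching upper bound.

**Theorem 4.6.** *There is an absolute constant $r_0>0$ such that, for all $2\le p\le n-2$ and $0<r\le r_0$,*

$$\sup_{\mathcal G_r}\|d\psi_\star\|=\frac r{\sin r},\qquad\sup_{\psi_\star(\mathcal G_r)}\|d\varphi_\star\|=\frac{h(r)}r.$$

*Hence $\kappa(\psi_\star,\mathcal G_r)=\sqrt{1+2\tan^2(r/2)}$, and this is the minimum over all equivariant charts of $\mathcal G_r$.*

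*Proof.* Put $\mu_+=\sin(s)/s$ and $\mu_-=h(s)/s$, so that

$$\mu_+^2=1-\tfrac13s^2+O(s^4),\qquad\mu_-^2=1+\tfrac16s^2+O(s^4).$$

Define the $\mathcal K$-invariant functions

$$f_s^\pm(\omega,\eta)=\pm\big(\|d\operatorname{Exp}_{s\omega}\eta\|^2-\mu_\pm^2\|dX_{s\omega}\eta\|^2\big).$$

We show that both are nonnegative on $\Sigma$ when $s$ is small. By Lemma 4.5,

$$f_s^\pm=\tfrac13s^2g_\pm+s^3e_s^\pm,\tag{4.6}$$

where the first and second derivatives of $e_s^\pm$ are bounded by $C$ on the product of the unit balls.

*Step 1: at each point of $Z_\pm$, the function $f_s^\pm$ and its derivative along $\Sigma$ vanish.* By invariance we may take $\omega=\xi_{11}$, together with $\eta=\xi_{21}$ for the sign $+$ and $\eta=\xi_{12}$ for the sign $-$. By (4.3), $X(s\omega)=s\omega$ and $dX_{s\omega}\eta=\eta$. Since $\operatorname{Exp}=\varphi_\star\circ X$, Lemma 4.3 gives

$$\langle d\operatorname{Exp}_{s\omega}\eta,\ d\operatorname{Exp}_{s\omega}\eta'\rangle=\mu_\pm^2\langle dX_{s\omega}\eta,\ dX_{s\omega}\eta'\rangle\qquad\text{for all }\eta'\in T.$$

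So $f_s^\pm$ and its $\eta$-gradient vanish at $(\omega,\eta)$.

Every element of $\Gamma$ maps $\eta$ to $\eta$ or $-\eta$, and $f_s^\pm$ is quadratic in $\eta$. Hence $f_s^\pm(\cdot,\eta)$ is $\Gamma$-invariant. Its gradient at $\omega$ is then fixed by $\Gamma$. By (Γ1) it is a multiple of $\omega$, and thus normal to the unit sphere.

*Step 2: absorbing the remainder.* The function $g_\pm$ attains its minimum $0$ over $\Sigma$ on $Z_\pm$. So it also vanishes there together with its derivative along $\Sigma$. By (4.6) and Step 1, the same is true of $e_s^\pm$.

Let $z=(\omega,\eta)\in\Sigma$, and let $z_0=(\omega_0,\eta_0)$ be a nearest point of $Z_\pm$. Then $\nabla e_s^\pm(z_0)=(c_1\omega_0,c_2\eta_0)$ with $|c_1|,|c_2|\le C$. For unit vectors, $\langle\omega_0,\omega-\omega_0\rangle=-\frac12\|\omega-\omega_0\|^2$, and likewise for $\eta$. Taylor's formula on the segment from $z_0$ to $z$, followed by Lemma 4.4, gives

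$$|e_s^\pm(z)|\le C\|z-z_0\|^2\le C'g_\pm(z)$$

with an absolute constant $C'$. Therefore $f_s^\pm\ge s^2(\frac13-C's)g_\pm\ge0$ on $\Sigma$ for $s\le r_0:=\min\{r_1,\frac14,1/(3C')\}$.

*Step 3: conclusion.* Let $U=\operatorname{Exp}(s\omega)$ with $\|\omega\|=1$. Every tangent vector at $U$ has the form $\Delta=d\operatorname{Exp}_{s\omega}\eta$, and then $d\psi_\star\Delta=dX_{s\omega}\eta$. The inequalities $f_s^\pm\ge0$ say that

$$\frac{\sin s}s\|d\psi_\star\Delta\|\le\|\Delta\|\le\frac{h(s)}s\|d\psi_\star\Delta\|.$$

By Lemma 4.3, both are sharp at $\omega=\xi_{11}$. After decreasing $r_0$ if necessary, the functions $s/\sin s$ and $h(s)/s=1+s^2/12+O(s^4)$ are increasing on $(0,r_0]$. This gives the two suprema. Minimality follows from Theorem 3.1. ∎

Together with Theorem 3.4, this shows that for $r\le r_0$,

$$\kappa_\star(r)-Cr^4\log(1/r)\ \le\ \inf_\psi\kappa(\psi,\mathcal G_r)\ \le\ \kappa_\star(r),\tag{4.7}$$

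where the infimum runs over all charts.

## 5. Consequences for interpolation

### 5.1. Comparison with the existing charts

**Proposition 5.1.** *For all sufficiently small $r>0$, uniformly in $n$ and $p$,*

$$\begin{aligned}\kappa(\psi^{\rm Cay},\mathcal G_r)&\ge1+r/\sqrt8-O(r^2),\\\kappa(\psi^{\rm PL},\mathcal G_r)&\ge1/\cos^2r=1+r^2+O(r^4),\\\kappa(\operatorname{Log},\mathcal G_r)&\ge\kappa_\star(r)+r^4/48-O(r^6).\end{aligned}$$

*In particular, all three exceed $\kappa(\psi_\star,\mathcal G_r)$.*

*Proof.* By (2.7), the Cayley retraction is

$$\mathcal R(\xi)=E+\xi+\tfrac12[A^2-B^TB;\ BA]+O(\|\xi\|^3).$$

For a unit vector $\eta=[\eta_A;\eta_B]$, it follows that

$$\|d\mathcal R_\xi\eta\|^2=1+\langle\eta_B,B\eta_A\rangle+O(\|\xi\|^2).$$

Take $\xi=r\xi_{11}$, whose image has distance $2\arctan(r/2)<r$ from $E$, and $\eta=\xi_{12}/\sqrt2\pm\zeta/2$. The right-hand side is then $1\pm r/\sqrt8+O(r^2)$, which proves the first bound.

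For the polar-light chart, $\psi^{\rm PL}(U(s,u,v))=\tan s\;\xi(u,v)$. Differentiation in $s$ gives $\sup\|d\psi^{\rm PL}\|\ge1/\cos^2r$. The differential of the retraction at $0$ is the identity, so the second bound follows.

For normal coordinates, (2.5) gives $\sup\|d\operatorname{Log}\|\ge r/\sin r$. By continuity, the supremum of $\|d\operatorname{Exp}\|$ is at least its value at $r\xi_{11}$. At this point, $d\operatorname{Exp}\xi_{12}$ is given by (4.4) with $s=r$. Differentiate (2.1) using $d(\exp_m)_M[N]=\int_0^1e^{(1-\sigma)M}Ne^{\sigma M}\,d\sigma$. One finds that $d\operatorname{Exp}\zeta$ is supported on the same three positions, with entries

$$\Big(\frac{2\sin r}r-\cos r,\quad1-\frac{2\sin r}r,\quad\frac{2(1-\cos r)}r-\sin r\Big).$$

Hence

$$\langle d\operatorname{Exp}\xi_{12},\ d\operatorname{Exp}\zeta\rangle=-\frac2r(1-\cos r)\Big(1-\frac{\sin r}r\Big)=-\frac{r^3}6+O(r^5).$$

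Consider the Gram matrix of the images of the orthonormal pair $\xi_{12}$, $\zeta/\sqrt2$. Its diagonal entries are $h(r)^2/r^2=1+r^2/6+O(r^4)$ and $1-r^2/6+O(r^4)$. Its off-diagonal entry is $-r^3/(6\sqrt2)+O(r^5)$. Its larger eigenvalue is therefore $h(r)^2/r^2+r^4/24+O(r^6)$. Taking the square root and multiplying by $r/\sin r$ gives the third bound. ∎

Thus on small balls the excess $\kappa-1$ of the polar-light chart is asymptotically at least four times the best possible. For the Cayley chart, measured in the Euclidean metric, the excess is of a lower order in $r$. Normal coordinates have the optimal $r^2$ term by (2.3), but not the optimal $r^4$ term.

### 5.2. Spectral neighborhoods and interpolation errors

The neighborhoods in [6] are measured in the spectral norm. For large $p$, such sets are much larger than geodesic balls of the same radius. The leading constant is the same for them. Let $\mathcal S_r=\{U\in\mathrm{St}(n,p):\|U-E\|_2<r\}$.

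**Corollary 5.2.** *For all sufficiently small $r>0$, uniformly in $n$ and $p$, both $\kappa(\psi_\star,\mathcal S_r)$ and the infimum of $\kappa(\psi,\mathcal S_r)$ over all charts equal $1+r^2/4+O(r^3)$. Moreover, all $\xi,\tilde\xi\in T$ with $\|\xi\|_2,\|\tilde\xi\|_2\le r$ satisfy*

$$\operatorname{dist}\big(\varphi_\star(\xi),\varphi_\star(\tilde\xi)\big)\le\big(1+\tfrac1{12}r^2+Cr^3\big)\|\xi-\tilde\xi\|.\tag{5.1}$$

*Proof.* By Lemma 4.5 and (4.5), the singular values of $d\varphi_\star$ on the convex set $\{\|\xi\|_2\le r\}$ lie in

$$\big[\,1-\tfrac16r^2-Cr^3,\ \ 1+\tfrac1{12}r^2+Cr^3\,\big].$$

Integration along a segment gives (5.1).

For $U\in\mathcal S_r$ we have $\operatorname{sym}(U_1-I)=-\frac12(U-E)^T(U-E)$. So (2.6) and (4.1) give $\psi_\star(U)=U-E+O(r^2)$ in the spectral norm. Applying the singular value bounds with radius $r+Cr^2$ yields $\kappa(\psi_\star,\mathcal S_r)\le1+r^2/4+O(r^3)$. The lower bound follows from Theorem 3.4, because $\mathcal G_r\subset\mathcal S_r$. ∎

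Apply (5.1) to the coordinates of a curve and of its interpolant. As long as both stay in this spectral ball, any Euclidean Lagrange or Hermite error bound transfers to the manifold with the factor $1+r^2/12+Cr^3$. The corresponding factors in [6] are asymptotically $3$ and $2$, and they hold without a restriction on the size of the coordinates.

## 6. Concluding remarks

For the Euclidean metric and $2\le p\le n-2$, the least condition number of an equivariant chart on a geodesic ball of radius $r\le r_0$ is exactly $\sqrt{1+2\tan^2(r/2)}$ (Theorems 3.1 and 4.6). The twisted Cayley retraction attains it, with closed formulas in both directions. The polar-light, Cayley and normal coordinates do not attain it on small balls (Proposition 5.1). Charts without symmetry can improve on it by at most $Cr^4\log(1/r)$ (Theorem 3.4). For all $r<\pi$, the equivariant optimum is determined within a factor of $2.06$ (Corollary 3.2).

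These results have the following limits.

- The radius $r_0$ is independent of $n$ and $p$, but we have not computed it. We make no claim about the conditioning of the new retraction on large balls.
- We have not decided whether the upper bound in (4.7) is the exact infimum over all charts.
- The canonical metric and the cases $n-p\le1$ are not treated.
- The number $\kappa$ is a worst-case quantity. A smaller value need not give a smaller interpolation error for a particular curve, and we report no numerical experiments.

## References

1. A. Edelman, T. A. Arias and S. T. Smith, *The geometry of algorithms with orthogonality constraints*, SIAM J. Matrix Anal. Appl. 20 (1998).
2. E. S. Gawlik and M. Leok, *High-order retractions on matrix manifolds using projected polynomials*, SIAM J. Matrix Anal. Appl. 39 (2018).
3. D. H. Hyers and S. M. Ulam, *On approximate isometries*, Bull. Amer. Math. Soc. 51 (1945).
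4. S. Jacobsson, R. Vandebril, J. van der Veken and N. Vannieuwenhoven, *Approximating maps into manifolds with lower curvature bounds*, preprint, 2024.
5. R. Jensen and R. Zimmermann, *A new polar factor retraction on the Stiefel manifold with closed-form inverse*, arXiv:2602.19923.
6. R. Jensen and R. Zimmermann, *Conditioning and interpolation error bounds for second-order Stiefel retractions with closed-form inverses*, arXiv:2608.28073.
7. F. John, *Rotation and strain*, Comm. Pure Appl. Math. 14 (1961).
8. B. Kloeckner, *Curvatures and anisometry of maps*, arXiv:1403.4197.
9. J. M. Lee, *Introduction to Riemannian Manifolds*, 2nd ed., Springer, 2018.
10. J. Milnor, *A problem in cartography*, Amer. Math. Monthly 76 (1969), 1101–1112.
11. Z. Peng and B. Gao, *Generalized quadratic matrix manifolds: Riemannian geometry and computations*, arXiv:2610.28159.
12. A. Petrunin, *Milnor's cartography problem*, arXiv:2608.20265.
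13. Z. Tian, J. Hu, Z. Yao and B. Li, *A Euclidean quasi-Newton method for matrix-manifold optimization via almost-global coordinates*, arXiv:2611.24101.
14. Z. Wen and W. Yin, *A feasible method for optimization with orthogonality constraints*, Math. Program. 142 (2013).
15. X. Zhu and H. Sato, *Riemannian conjugate gradient methods with inverse retraction*, Comput. Optim. Appl. 77 (2020).
16. R. Zimmermann, *Hermite interpolation and data processing errors on Riemannian matrix manifolds*, SIAM J. Sci. Comput. 42 (2020).
17. R. Zimmermann and J. Stoye, *High curvature means low rank: on the sectional curvature of Grassmann and Stiefel manifolds and the underlying matrix trace inequalities*, SIAM J. Matrix Anal. Appl. 46 (2025).
18. R. Zimmermann and J. Stoye, *The injectivity radius of the compact Stiefel manifold under the Euclidean metric*, SIAM J. Matrix Anal. Appl. 46 (2025).
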